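# Universal Keys for Error Free Perfect Secrecy with Zero Excess Key Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ho, Chan, Grant and Uduwerelle showed that an error free perfect secrecy system consumes at least $H(U)$ bits of key to protect a message $U$. Their code attaining this bound needs rational source probabilities, and its key depends on their denominators. This paper asks whether a key can be shared before the source distribution is known and still be consumed without excess. We show that one key of entropy below $\log(1/\pi)+5.17$ bits suffices for all sources, rational or not, whose probability masses are at least $\pi$.

For any class of sources whose masses have infimum $\pi>0$, we determine the least key entropy up to an error that vanishes as $\pi\to0$. It is the value of a linear program describing perfect bin packings. For a single source, the same value gives the least ciphertext entropy to the same accuracy. For the class of all sources with masses at least $\pi$, the answer is $\log(1/\pi)+c^*+o(1)$ bits, where $0.611<c^*<0.642$. For sources with two probability values, the program is solved by Euclid's algorithm.

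## I. Introduction

In Shannon's cipher system [1], a message $U$ is encrypted into a ciphertext $X$ with a shared key $R$. Ho, Chan, Grant and Uduwerelle [2] call the system an *error free perfect secrecy* (EPS) system if
$$I(U;X)=I(U;R)=H(U\mid RX)=0 .$$
They distinguish the key that must be shared in advance, $H(R)$, from the key that is consumed,
$$I(R;UX)=H(U)+I(X;R).$$
Consumption is minimal exactly when the *excess* $I(X;R)$ is zero. In that case they proved
$$\min\{H(X),H(R)\}\ge\log\frac1\pi, \tag{1}$$
where $\pi$ is the smallest probability mass of $U$ [2, Corollary 12].

Their *partition code* has zero excess when the masses have a common denominator $\theta$, and it uses a key of $\log\theta$ bits. This can exceed (1) by any amount. If a mass is irrational, finite alphabets cannot give zero excess [2, Theorem 9], and no zero excess system is constructed in [2].

A key is normally delivered before the message is produced, and often before its statistics are known. The key of a partition code must change with every small change in those statistics. We therefore ask:

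> *Can one key, fixed in advance, be consumed without excess by every source in a given class, and how large must it be?*

The encoder and decoder may be chosen once the source distribution is known. Only the key is fixed beforehand.

Our first result is a converse. Regard the masses of the key as item sizes and each source mass as a bin size. The items must then admit a perfect packing into bins of each size separately. This gives a lower bound $\Lambda$ on $H(R)$. Our main result is that this is asymptotically the only obstruction: as $\pi\to0$, a single distribution of entropy $\Lambda+o(1)$ works as both key and ciphertext distribution for the whole class. For a single source, this solves up to $o(1)$ the problem raised in the conclusion of [2] of minimizing $H(X)$ and $H(R)$ at minimal key consumption.

Several earlier ideas are related. A zero excess system is a one-round jointly controlled lottery [3]. Minimum entropy coupling also seeks one random variable that serves many distributions [4], and the information spectrum gives converses there [5], [6]. That problem does not require pairwise independence of three variables, which is the main difficulty here. Perfect packings of item distributions were characterized by Rhee [7]. We borrow the packing of uniform item sizes from Karmarkar and Loulou [8], [9], and dual feasible functions from Lueker [10].

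*Organization:* Section II formalizes the problem and proves the converse. Section III constructs a universal key and states the main theorem. Section IV evaluates the key requirement for three kinds of sources. The main theorem is proved in Section V.

*Notation.* Sources have finite support, and keys and ciphertexts have countable support. We write $\log$ for the base 2 logarithm, $\delta_z$ for the unit mass at $z$, and $z_+=\max\{z,0\}$.

## II. Key Requirements for a Class of Sources

**Definition 1.** A pair of distributions $(\alpha,\beta)$ with supports $\mathcal X,\mathcal R$ *serves* a source $P$ if there is a function $g:\mathcal X\times\mathcal R\to\mathcal U$ such that, for all $u,x,r$,
$$\sum_{r':\,g(x,r')=u}\beta(r')=\sum_{x':\,g(x',r)=u}\alpha(x')=P(u). \tag{2}$$
We say that $\alpha$ serves $P$ if $(\alpha,\alpha)$ does.

For independent $X\sim\alpha$ and $R\sim\beta$, condition (2) says that $U=g(X,R)$ has law $P$ and is independent of each of $X$ and $R$. It is therefore equivalent to the existence of a zero excess EPS system with these marginals. Given $(u,r)$, the encoder sends $x$ with probability $\alpha(x)\mathbf 1\{g(x,r)=u\}/P(u)$.

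**Definition 2.** For a class $\mathcal F$ of sources, $H^*(\mathcal F)$ is the infimum of $H(\beta)$ over all $\beta$ such that every $P\in\mathcal F$ is served by some pair $(\alpha_P,\beta)$. The set of positive probability masses occurring in $\mathcal F$ is denoted by $\mathcal V(\mathcal F)$. We write $H^*(P)$ when $\mathcal F=\{P\}$.

**Definition 3 (Perfect packing).** A *splitting* of $v>0$ is a finite or infinite sequence of positive numbers, called pieces, with sum $v$. A probability measure $\mu$ on $(0,\infty)$ *packs* $v$ if some random splitting $(Z_i)$ of $v$ satisfies
$$\mathbf E\sum_i f(Z_i)=v\int\frac{f(z)}{z}\,d\mu(z)\quad\text{for all measurable } f\ge0. \tag{3}$$
For a nonempty set $\mathcal V\subset(0,\infty)$, let
$$\Lambda(\mathcal V)=\inf\left\{\int\log\frac1z\,d\mu(z):\ \mu\text{ packs every }v\in\mathcal V\right\}. \tag{4}$$

In words, $\mu$ is the law of the size of the piece covering a uniformly chosen point of a bin of size $v$. We say that a finite measure packs $v$ if its normalization does. The following facts are immediate.

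1. Sums and mixtures of measures that pack $v$ also pack $v$.
2. A measure that packs $v$ is concentrated on $(0,v]$. If it also packs $w$, then it packs $v+w$.
3. $\Lambda$ is monotone under inclusion, and $\Lambda(c\mathcal V)=\Lambda(\mathcal V)-\log c$.

**Theorem 1 (Packing bound).** If $(\alpha,\beta)$ serves $P$, then the laws of the random numbers $\alpha(X)$ and $\beta(R)$ pack every positive mass $P(u)$. Consequently,
$$H^*(\mathcal F)\ge\Lambda(\mathcal V(\mathcal F)).$$
For a single source, the same lower bound holds for $H(X)$.

*Proof.* Fix $u$. By (2), the numbers $\beta(r)$ with $g(X,r)=u$ form a random splitting of $P(u)$, and each $r$ appears in it with probability $P(u)$. The left side of (3) is thus
$$P(u)\sum_r f(\beta(r))=P(u)\,\mathbf E\,\frac{f(\beta(R))}{\beta(R)} .$$
Finally, $H(R)=\mathbf E\log(1/\beta(R))$. The argument for $X$ is the same. ∎

In particular, no key serves a class whose masses have infimum zero. From now on we assume $\pi=\inf\mathcal V>0$.

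Let $\nu_t$ be the law with density $2z/t^2$ on $(0,t]$, so that
$$\int\ln\frac1z\,d\nu_t=\ln\frac1t+\frac12. \tag{5}$$
The next fact is classical [8], [9]. We include a proof in our notation.

**Proposition 2.** The law $\nu_t$ packs every $v\ge t$. Hence
$$\log\frac1\pi\le\Lambda(\mathcal V)\le\log\frac1\pi+\frac12\log e. \tag{6}$$

*Proof.* Let $\xi$ be uniform on $[0,1]$ and let braces denote fractional parts. Both $(\xi,1-\xi)$ and $(\xi,\{\xi+\frac12\},1-\{2\xi\})$ have uniform coordinates and constant sum. Combining and rescaling these, for any $k\ge2$ we can split $v$ into $k$ pieces, each uniform on a given subinterval of $[0,v]$ centered at $v/k$.

Choose $k\ge2$ with $v/k<t\le v/(k-1)$, and put $t'=2v/k-t\in[0,v/k)$. The restriction of $\nu_t$ to $(t',t]$ then packs $v$. If $t'>0$, repeat with $t'$ in place of $t$. Since $k$ increases at each step, these intervals exhaust $(0,t]$. Taking $t=\pi$ in (5) gives (6). ∎

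**Proposition 3.** The infimum in (4) is attained, and $\Lambda(\mathcal V)$ is the supremum of $\Lambda(\mathcal V')$ over nonempty finite $\mathcal V'\subset\mathcal V$.

*Proof.* The nonincreasing nonnegative sequences with sum at most $v$ form a compact set in the product topology. Map such a sequence to
$$\frac1v\Big[\sum_i z_i\delta_{z_i}+\Big(v-\sum_i z_i\Big)\delta_0\Big].$$
This map is weakly continuous. Indeed, $z_i\le v/i$, so $\sum_i z_i(f(z_i)-f(0))$ converges uniformly for each continuous $f$. The set $\mathcal M_v$ of mixtures of these measures is therefore weakly compact. Its members with no atom at zero are exactly the laws that pack $v$.

Let $\lambda$ be the supremum in the statement, which is finite by (6). The integral in (4) is lower semicontinuous on $\mathcal M_v$. Hence the sets
$$\Big\{\mu\in\mathcal M_v:\int\log\tfrac1z\,d\mu\le\lambda+\epsilon\Big\},\qquad v\in\mathcal V,\ \epsilon>0,$$
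are compact, and any finitely many of them intersect. A member of all of them has no atom at zero and has value at most $\lambda$. Since $\lambda\le\Lambda(\mathcal V)$, both claims follow. ∎

## III. Construction of Universal Keys

We first recall the partition code [2]. Given nonnegative integers $N(u)$ with sum $K$, divide $\mathbb Z_K$ into sets of sizes $N(u)$, and let $g(x,r)$ name the set containing $x-r$. This shows that the uniform law on $\mathbb Z_K$ serves $N/K$.

To reach other sources, we attach a random *level* to both the key and the ciphertext, and use a different rational source for each pair of levels. The rounding errors must cancel along every row and every column. As in error feedback quantization, we arrange this by rounding cumulative sums.

For an integer $D\ge2$, let $G_D(j)=(D-1)D^{-j}$ for $j\ge1$. Then $H(G_2)=2$, and $H(G_D)\to0$ as $D\to\infty$.

**Proposition 4 (Layering).** Let $K$ be a positive integer. Suppose that every integer vector $N$ with
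$$\sum_uN(u)=K,\qquad\max_u|N(u)-KP(u)|<(D+1)^2 \tag{7}$$
is nonnegative, and that $\alpha$ serves $N/K$ for every such $N$. Then $\alpha\times G_D$ serves $P$.

*Proof.* Put $c_i=(D^i-1)/(D-1)$, so that $c_0=0$ and $c_i-Dc_{i-1}=1$. For $i,j\ge0$, the vector $c_ic_jKP$ has an integer sum. Round each coordinate up or down to obtain an integer vector $W_{ij}$ with the same sum. In particular, $W_{i0}=W_{0j}=0$. For $i,j\ge1$, let
$$N_{ij}=W_{ij}-DW_{i-1,j}-DW_{i,j-1}+D^2W_{i-1,j-1}.$$
Without rounding, this expression equals $KP$. Hence $N_{ij}$ satisfies (7). For fixed $i$, telescoping gives
$$\sum_{j=1}^m G_D(j)N_{ij}=(D-1)D^{-m}\,(W_{im}-DW_{i-1,m}).$$
The last factor is within $D+1$ of $c_mKP$ in each coordinate. Therefore $\sum_jG_D(j)N_{ij}=KP$, and likewise $\sum_iG_D(i)N_{ij}=KP$ for fixed $j$.

When the ciphertext has level $i$ and the key has level $j$, use a decoding function by which $\alpha$ serves $N_{ij}/K$. The two identities give (2). ∎

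**Theorem 5 (A universal key).** Let $K=\lceil8/\pi\rceil$. The product of $G_2$ and the uniform law on $\mathbb Z_K$ serves every source whose masses are at least $\pi$. The resulting systems have $I(R;UX)=H(U)$ and
$$H(X)=H(R)=\log K+2<\log\frac1\pi+5.17 .$$

*Proof.* With $D=2$, condition (7) gives $N(u)>8-9$, so $N(u)\ge0$. Apply the partition code and Proposition 4. ∎

Thus irrational masses force infinite alphabets but cost only a bounded number of bits beyond (1). The following theorem closes the remaining gap as $\pi\to0$. It is proved in Section V.

**Theorem 6 (Achieving the packing bound).** For every $\epsilon>0$ there is $\pi_0>0$ with the following property. If $\mathcal V\subset(0,1]$ and $0<\inf\mathcal V\le\pi_0$, then one distribution of entropy at most $\Lambda(\mathcal V)+\epsilon$ serves every source with masses in $\mathcal V$. Consequently,
$$H^*(\mathcal F)=\Lambda(\mathcal V(\mathcal F))+o(1)$$
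as $\pi=\inf\mathcal V(\mathcal F)\to0$ through positive values, uniformly over $\mathcal F$.

Three consequences are worth noting.

1. The only approximation is in the entropy. Secrecy, decoding and zero excess are all exact.
2. For a single source, $H(X)$ and $H(R)$ can be minimized together up to $o(1)$.
3. Up to $o(1)$, the key requirement depends only on which probability values occur. It does not matter how often they occur, or whether they belong to the same source.

## IV. Evaluating the Key Requirement

### A. All sources with a given smallest mass

Let $\mathcal F_\pi$ be the class of sources whose masses are at least $\pi$, and put $c^*=\Lambda([1,\infty))$.

**Theorem 7.** As $\pi\to0$, both $H^*(\mathcal F_\pi)$ and $\sup_{P\in\mathcal F_\pi}H^*(P)$ equal $\log(1/\pi)+c^*+o(1)$. Moreover,
$$\int_0^1\frac{dr}{1+r-\ln r}\ \le\ c^*\ln2\ \le\ \frac{53+2\ln7}{128}. \tag{8}$$
Numerically, $0.611<c^*<0.642$.

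*Proof.* Theorem 6 gives $H^*(\mathcal F_\pi)\le\log(1/\pi)+c^*+o(1)$. Conversely, given $\epsilon>0$, Proposition 3 provides a finite $\mathcal V'\subset[1,\infty)$ with $\Lambda(\mathcal V')>c^*-\epsilon$. For small $\pi$, the masses $\pi\mathcal V'$ and one further mass form a source $P\in\mathcal F_\pi$. Theorem 1 gives $H^*(P)>\log(1/\pi)+c^*-\epsilon$. It remains to prove (8).

*Upper bound.* Let $a=1/7$ and
$$\mu_0=\tfrac12\nu_1+a\delta_1+\int_0^a(a-t)\nu_t\,dt .$$
Its total mass is $(1+a)^2/2$. By (5),
$$\int\ln\frac1z\,d\mu_0=\frac14+\frac{a^2}2\Big(2+\ln\frac1a\Big).$$
The ratio of these quantities is the right side of (8). It suffices to show that $\mu_0$ packs every $v\ge1$.

Let $v=1+\tau$ with $0\le\tau<1$. The restriction of $\frac12\nu_1$ to $(\tau,1]$ packs $v$ in pairs, and what remains of $\frac12\nu_1$ is $\frac{\tau^2}2\nu_\tau$. For $\tau>0$, the measure
$$\frac{\tau^2}2\nu_\tau+\int_0^{\min\{\tau,a\}}(a-t)\nu_t\,dt$$
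packs $\tau$ by Proposition 2. Its mass is $a\tau$ if $\tau\le a$, and $(\tau^2+a^2)/2\ge a\tau$ otherwise. Scale it down to mass $a\tau$ and add $a\delta_1$. The result packs $v$, by adjoining a piece of size 1 to a splitting of $\tau$. For $\tau=0$, the atom packs $v$ by itself. The unused part of $\mu_0$ is a mixture of laws $\nu_t$ with $t\le1$, so it also packs $v$.

For $v\ge2$, write $v=k+\tau$ with an integer $k\ge1$ and $1\le\tau<2$. Adjoining $k$ unit pieces to a splitting of $\tau$ shows that $a\delta_1+(a\tau/k)\nu_1$ packs $v$. Since $a\tau/k<1/2$, the unused part is again a mixture of laws $\nu_t$.

*Lower bound.* Let $\mu$ pack every $v\ge1$. For $0<t\le y$ with $t+y\ge1$, put
$$\phi_{t,y}(z)=z\,\mathbf 1\{z<t\}-(t+y-z)\,\mathbf 1\{z>y\}.$$
A splitting of $t+y$ has at most one piece $z>y$. If it has one, the other pieces sum to $t+y-z<t$. So the sum of $\phi_{t,y}$ over any splitting is nonnegative, and (3) gives
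$$\int\phi_{t,y}(z)\,\frac{d\mu(z)}z\ge0. \tag{9}$$

We integrate (9) along the curve
$$y=\exp\Big(-\int_0^\rho\frac{dr}{1+r-\ln r}\Big),\qquad t=\rho y,\qquad0<\rho\le1 .$$
On this curve, $dt/dy=-1-\ln(y/t)\le-1$. Thus $y$ decreases from 1 to a final value $y_0$, while $t$ increases from 0 to $y_0$, and $t+y\ge1$ throughout. Define
$$\Psi(z)=\int_0^{y_0}\phi_{t,y(t)}(z)\,\frac{dt}t .$$
For $z\le y_0$, we have $\Psi(z)=z\ln(y_0/z)$ directly. For $y_0<z<1$, let $t_z$ satisfy $y(t_z)=z$. Then
$$\Psi(z)=-\int_{t_z}^{y_0}\frac{t+y(t)-z}{t}\,dt,\qquad
\Psi'(z)=\frac{dt_z}{dz}+\ln\frac{y_0}{t_z}=\ln\frac{y_0}z-1 .$$
Hence $\Psi(z)=z\ln(y_0/z)$ here too. The last integrand lies in $[0,1]$, which extends the identity to $z=1$ and justifies exchanging the integrals over $t$ and $z$. Now (9) yields $\int\ln(y_0/z)\,d\mu\ge0$. Since $\ln(1/y_0)$ is the left side of (8), the proof is complete. ∎

So (1) can fall short by more than $0.611$ bits. On the other hand, a key for all of $\mathcal F_\pi$ costs asymptotically no more than a key for its hardest member.

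### B. Sources with two probability values

Start with a $v\times w$ rectangle and repeatedly cut off a square whose side is the shorter side of the remaining rectangle. This is Euclid's algorithm (see, e.g., [11]). It produces squares of sides $s_1\ge s_2\ge\cdots$ with total area $vw$. For rational $v/w$, the greedy coupling algorithm [12] performs the same subtractions on two uniform distributions, and we claim no novelty for that connection.

**Theorem 8.** For all $v,w>0$,
$$\Lambda(\{v,w\})=\frac1{vw}\sum_ks_k^2\log\frac1{s_k}.$$

*Proof.* Let $\mu_E=\sum_k(s_k^2/vw)\delta_{s_k}$. A uniformly placed line parallel to the side of length $v$ meets square $k$ with probability $s_k/w$. The squares split this line, so $\mu_E$ packs $v$. Similarly it packs $w$.

For the converse, fix $0<y<\min\{v,w\}$ and put
$$F_{v,w}(i,j)=\min\{iv,jw\}-(i+j-1)y .$$
We claim that there is a linear form $\ell$ with
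$$\ell(w,v)=\sum_ks_k(s_k-y)_+ \tag{10}$$
and $F_{v,w}(i,j)\le\ell(i,j)$ for all integers $i,j$ with $\max\{i,j\}\ge1$.

Use induction on the number of squares with side above $y$. By symmetry, assume $v\ge w$. Then
$$F_{v,w}(i,j)=i(w-y)+F_{v-w,w}(i,j-i),$$
and $\max\{i,j-i\}\ge1$. If $v-w>y$, take $\ell(i,j)=i(w-y)+\ell'(i,j-i)$, where $\ell'$ is the form for $(v-w,w)$. If $v-w\le y$, take $\ell(i,j)=i(w-y)$. In this case we need
$$\min\{i(v-w),(j-i)w\}\le(j-1)y .$$
If $i\le0$, then $j\ge1$ and this is clear. If $1\le i<j$, the first term is at most $iy\le(j-1)y$. If $i\ge1$ and $j\le i$, the second term is at most $(j-i)y\le(j-1)y$. This proves the claim.

Now let $\mu$ pack $v$ and $w$. In the two random splittings, round each piece $z$ down to a multiple $\bar z$ of a small $\eta>0$, and keep it only if $\bar z>y$. Only finitely many bin contents are then possible. For large $m$, take $mw+O(1)$ bins of size $v$ and $mv+O(1)$ bins of size $w$, with contents in proportion to their probabilities. By (3), the two families contain the same number of pieces of each size, up to $O(1)$.

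Discard $O(1)$ pieces and match the rest by size. This gives a bipartite multigraph whose vertices are bins and whose edges are matched pieces. A component with $i$ bins of the first family and $j$ of the second has at least $i+j-1$ edges, of total size at most $\min\{iv,jw\}$. The sum of $\bar z-y$ over its edges is therefore at most $\ell(i,j)$. Summing over components,
$$mvw\int\frac{(\bar z-y)_+}z\,d\mu\le m\,\ell(w,v)+O(1).$$
Let $m\to\infty$ and then $\eta\to0$. By (10),
$$\int(1-y/z)_+\,d\mu\le\int(1-y/z)_+\,d\mu_E .$$
Finally, for $z\le z_0=\min\{v,w\}$,
$$1+\ln\frac{z_0}z=\int_0^{z_0}\big[1-(1-y/z)_+\big]\frac{dy}y .$$
Integrating this identity against $\mu$ and $\mu_E$ shows that $\mu_E$ is optimal. ∎

**Example 1.** Let the message consist of the source $(3/5,2/5)$ and an independent uniform symbol with $q$ values, so that $\pi=2/(5q)$. The partition code exceeds (1) by 1 bit. The system of [2, Example 4], combined with a one-time pad, exceeds it by $3/5$ bit. The squares have sides $\pi,\pi/2,\pi/2$. By Theorems 6 and 8, the least possible gap tends to $1/3$ bit as $q\to\infty$.

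### C. Memoryless sources

**Corollary 9.** Let $P$ have smallest mass $\pi<1$, and let $\mathcal G$ be the set of finite products of the ratios $P(u)/\pi$. For blocks of $n$ independent symbols,
$$H^*(P^n)=n\log\frac1\pi+\Lambda(\mathcal G)+o(1).$$
Here $0\le\Lambda(\mathcal G)\le c^*$, and $\Lambda(\mathcal G)=0$ if and only if every ratio $P(u)/\pi$ is an integer.

*Proof.* The sets $\pi^{-n}\mathcal V(P^n)$ increase to $\mathcal G$. Apply Theorem 6 and Proposition 3. Since $1\in\mathcal G$ and the infimum in (4) is attained, $\Lambda(\mathcal G)=0$ exactly when $\delta_1$ packs every member of $\mathcal G$. ∎

The integrality condition is the one under which the partition code meets (1) in [2, Theorem 13]. Corollary 9 shows that it is necessary even for approaching (1) within $o(1)$ by block coding.

**Example 2.** Let $\varphi$ be the golden ratio and $P=(\varphi^{-1},\varphi^{-2})$. Every $\varphi^k$ with $k\ge0$ is a sum of copies of 1 and $\varphi$, so $\Lambda(\mathcal G)=\Lambda(\{1,\varphi\})$. The squares have sides $1,\varphi^{-1},\varphi^{-2},\ldots$, and $\sum_kk\varphi^{-2k}=1$. Hence
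$$H^*(P^n)=(2n+\varphi^{-1})\log\varphi+o(1).$$

## V. Proof of Theorem 6

We first construct one finite distribution that serves many rational sources. We then apply Proposition 4.

### A. From packings to ciphers

Let $\mathbf n=(n_s)_{s\ge1}$ be a finitely supported vector of nonnegative rationals with $\sum_s sn_s=1$. Call a positive integer $b$ *admissible* for $\mathbf n$ if there is a random vector $C=(C_s)$ of nonnegative integers with
$$\sum_ssC_s=b,\qquad\mathbf EC=b\,\mathbf n,\qquad\Pr\{C_1=b\}>0 . \tag{11}$$
A value of $C$ is called a *configuration*.

**Proposition 10.** Let $\mathcal B$ be a nonempty finite set of integers admissible for $\mathbf n$. There is an integer $T$ such that the following holds for every sufficiently large multiple $K$ of $T$. The distribution with $Kn_s$ atoms of mass $s/K$, for each $s$, serves every source whose masses lie in $\{b/K:b\in\mathcal B\}$.

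*Proof.* For each $b\in\mathcal B$, choose the law $\lambda_b$ of $C$ to be rational. This is possible because rational points are dense in the polytope given by the first two conditions of (11). Let $\sigma$ be the largest $s$ with $n_s>0$. By (11), $n_1>0$ and $\sigma\le b$.

Choose $T$ so that every nonzero number $Tn_s\lambda_b(C)$ is an integer greater than $\sigma$. Take disjoint index sets $I_s$ of sizes $m_s=Tn_s$. Give each $i\in I_s$ the size $s_i=s$, and let $\mathbf s=(s_i)$. The entries of $\mathbf s$ sum to $T$. Write $K=LT$, and let $J$ be the all-ones matrix on this index set.

*Step 1: Reduction to matrices.* Consider a source $(b_u/K)$ with all $b_u\in\mathcal B$. It suffices to find nonnegative integer matrices $A_u$ with
$$A_u\mathbf s=A_u^{\mathsf T}\mathbf s=b_u\mathbf 1,\qquad\sum_uA_u=LJ. \tag{12}$$
Indeed, give each pair $(i,x)$ with $x\in\mathbb Z_L$ the mass $s_i/K$. When the ciphertext has index $i$ and the key has index $j$, use the partition code on $\mathbb Z_L$ with part sizes $A_u(i,j)$. Then (12) gives (2).

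*Step 2: Matrices for one message.* Let $\mathcal A_b$ be the finite set of nonnegative integer matrices $A$ with $A\mathbf s=A^{\mathsf T}\mathbf s=b\mathbf 1$ whose entries in each block $I_s\times I_t$ sum to $bm_sm_t/T$.

To build such a matrix, assign configurations to the rows of each $I_s$ in the exact proportions $\lambda_b$. Do the same for the columns. Within $I_s\times I_t$, require a row with configuration $C$ to have sum $C_t$, and a column with configuration $C'$ to have sum $C'_s$. By (11), the required row sums and column sums both total $bm_sm_t/T$. Nonnegative integer margins with equal totals can always be realized by a nonnegative integer matrix. Filling every block gives a member of $\mathcal A_b$.

The set $\mathcal A_b$ is invariant under separate permutations of rows and columns within each $I_s$. Its average is therefore constant on each block, and so
$$\frac1{|\mathcal A_b|}\sum_{A\in\mathcal A_b}A=\frac bTJ. \tag{13}$$

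*Step 3: Corrections.* A *move* is a matrix
$$M=\pm(e_i-\mathbf 1_O)(e_j-\mathbf 1_{O'})^{\mathsf T},$$
where $O\subset I_1\setminus\{i\}$ and $O'\subset I_1\setminus\{j\}$ have sizes $s_i$ and $s_j$. Here $e_i$ is a standard basis vector and $\mathbf 1_O$ is an indicator vector. Every move satisfies $M\mathbf s=M^{\mathsf T}\mathbf s=0$.

Conversely, every integer matrix $\Delta$ with $\Delta\mathbf s=\Delta^{\mathsf T}\mathbf s=0$ is a sum of moves. To see this, fix $o\in I_1$. Then
$$\Delta=\sum_{i,j\ne o}\Delta_{ij}(e_i-s_ie_o)(e_j-s_je_o)^{\mathsf T},$$
because both sides agree outside row and column $o$, and both annihilate $\mathbf s$ on the left and right. Also,
$$e_i-s_ie_o=(e_i-\mathbf 1_O)+\sum_{o'\in O}(e_{o'}-e_o),$$
and each nonzero term on the right is a factor allowed in a move.

For every move $M$ and every $b\in\mathcal B$, there is $A\in\mathcal A_b$ with $A+M\ge0$. Indeed, the negative part $M^-$ has at most $\sigma+1$ nonzero rows, each equal to $e_j^{\mathsf T}$ or $\mathbf 1_{O'}^{\mathsf T}$. In Step 2, give rows of the first kind a configuration with $C_{s_j}\ge1$, and rows of the second kind the configuration with $C_1=b$. Both exist by (11), and the choice of $T$ provides enough copies. Treat the columns in the same way. The margins of $M^-$ in each block are now at most the required margins. Realize the differences and add $M^-$ to obtain $A$.

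*Step 4: Assembly.* For each $b$, assign the matrices of $\mathcal A_b$ in cyclic order to the messages with $b_u=b$. Since $\sum_ub_u=LT$, the error in (12) is
$$\Delta=LJ-\sum_uA_u=\sum_u\Big(\frac{b_u}TJ-A_u\Big).$$
By (13), complete cycles contribute zero. Thus $\Delta$ belongs to a finite set of integer matrices that does not depend on $L$ or on the source. It also satisfies $\Delta\mathbf s=\Delta^{\mathsf T}\mathbf s=0$. By Step 3, it is a sum of at most $q$ moves, where $q$ does not depend on $L$ or on the source.

There are at least $LT/\max\mathcal B$ messages. For large $L$, some $b$ therefore has at least $q$ complete cycles. Use a different cycle for each move, and add the move to a matrix in that cycle which stays nonnegative. The resulting matrices satisfy (12). ∎

### B. Discretizing an optimal packing

Fix an integer $D\ge3$ and put
$$\gamma=1/D,\qquad B=D^4,\qquad\eta=\gamma/(2B)^2 .$$
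Consider all pairs $(\mathbf n,\mathcal B)$ satisfying the hypotheses of Proposition 10 for which $\mathbf n$ is supported on $\{1,\ldots,2B\}$, its entries are multiples of $\eta$, and $\max\mathcal B\le4DB$. There are finitely many such pairs. Hence, if $\pi=\inf\mathcal V$ is below a threshold depending only on $D$, there is an integer $K$ with
$$B\le K\pi\le2B$$
for which the conclusion of Proposition 10 holds for all of them.

Let $\mu$ attain $\Lambda(\mathcal V)$. Take $Z\sim\mu$ and put $Y=KZ\le2B$ and $S=\lfloor(1-\gamma)Y\rfloor$. For $s\ge2$, let
$$\tilde n_s=\mathbf E\big[\mathbf 1\{S=s\}/Y\big],$$
and let $n_s$ be $(1-2\gamma)\tilde n_s$ rounded down to a multiple of $\eta$. Then
$$\sum_{s\ge2}sn_s\le(1-2\gamma)(1-\gamma). \tag{14}$$
Set $n_1=1-\sum_{s\ge2}sn_s$, which is also a multiple of $\eta$. Let $\alpha$ have $Kn_s$ atoms of mass $s/K$ for each $s$.

To show that $b$ is admissible for $\mathbf n$, it suffices to find a random collection of integer pieces, of total size at most $b$, with on average at least $bn_s/(1-\gamma)$ pieces of each size $s\ge2$. Given such a collection, discard all of it with probability $\gamma$. Then discard individual pieces at random to make the means exactly $bn_s$, and fill the remaining space with unit pieces. This gives (11). We use this criterion twice.

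1. *Every integer $b$ with $|b-Kv|\le\gamma Kv$ for some $v\in\mathcal V$ is admissible.* In the random splitting of $v$, replace each piece $z$ by $\lfloor(1-\gamma)Kz\rfloor$. The total size is at most $b$. By (3), the mean number of pieces of size $s\ge2$ is $Kv\tilde n_s$, and
$$bn_s\le(1+\gamma)(1-2\gamma)Kv\tilde n_s\le(1-\gamma)Kv\tilde n_s .$$

2. *Every integer $b\ge2DB$ is admissible.* For each $s\ge2$, take $\lfloor b/s\rfloor$ pieces of size $s$ with probability $sn_s/(1-\gamma)^2$. These probabilities sum to at most 1 by (14), so the choices can be made mutually exclusive. For $s\le2B$ we have $\lfloor b/s\rfloor\ge(1-\gamma)b/s$, which gives the required means.

Let $\mathcal B$ consist of all admissible integers up to $4DB$. Suppose that $P$ has masses in $\mathcal V$ and that $N$ satisfies (7). Since
$$(D+1)^2\le\gamma B\le\gamma KP(u),$$
every $N(u)$ is positive and admissible by the first statement. If $N(u)>4DB$, split message $u$ into several messages with integer weights in $[2DB,4DB]$. These weights are admissible by the second statement.

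By Proposition 10, $\alpha$ serves the refined source. Merging messages shows that it serves $N/K$. Proposition 4 now shows that $\alpha\times G_D$ serves $P$. This distribution does not depend on $P$.

### C. Bounding the entropy

We have
$$H(\alpha)=\log K-\sum_sn_s\,s\log s,\qquad\Lambda(\mathcal V)=\log K-\mathbf E\log Y .$$
For $s\ge2$ we have $n_s\ge(1-2\gamma)\tilde n_s-\eta$. With the convention $0\log0=0$, it follows that
$$H(\alpha)-\Lambda(\mathcal V)\le\mathbf E\Big[\log Y-\frac{S\log S}Y\Big]+3\gamma\log(2B).$$
The bracket is negative for $Y<1$. For $Y\ge1$, convexity of $y\log y$ and the bound $Y-S\le\gamma Y+1$ show that it is at most
$$\gamma\log(2eB)+\frac{\log(eY)}Y .$$
The last term is at most $\log e$ for $Y\ge1$, and at most $\gamma\log(eD)$ for $Y\ge D$.

If $Y<D$, then $\log(\pi/Z)>3\log D$. The variable $\log(\pi/Z)$ is nonnegative and has mean below 1 by (6). Markov's inequality gives $\Pr\{Y<D\}\le1/(3\log D)$. Altogether,
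$$H(\alpha\times G_D)\le\Lambda(\mathcal V)+\frac{5\log(2eD^4)}D+\frac{\log e}{3\log D}+H(G_D).$$
The last three terms depend only on $D$ and tend to zero. Choose $D$ so that their sum is at most $\epsilon$, and let $\pi_0$ be the threshold from Section V-B. Together with Theorem 1, this proves Theorem 6. ∎

## VI. Conclusion

A single key can be consumed without excess by a whole class of sources exactly when their probability masses are bounded away from zero. As the infimum $\pi$ of these masses tends to zero, the least key entropy is $\Lambda+o(1)$, where $\Lambda$ is the value of a perfect packing program. We solved this program for two probability values and bounded its worst case within about $0.03$ bits.

Three questions remain. The exact value of $c^*$ is not determined here. The proof of Theorem 6 gives no useful rate of convergence. Finally, for a general fixed source, $H^*(P)$ is only known to lie between the bounds of Theorems 1 and 5.

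## References

[1] C. E. Shannon, "Communication theory of secrecy systems," *Bell Syst. Tech. J.*, vol. 28, 1949.

[2] S.-W. Ho, T. H. Chan, A. Grant and C. Uduwerelle, "Error free perfect secrecy systems," arXiv:1207.1860, 2012.

[3] R. J. Aumann and M. Maschler, with R. E. Stearns, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[4] C. T. Li, "Efficient approximate minimum entropy coupling of multiple probability distributions," arXiv:2006.07955, 2020.

[5] Y. Y. Shkel and A. K. Yadav, "Information spectrum converse for minimum entropy couplings and functional representations," arXiv:2305.05745, 2023.

[6] S. Compton, D. Katz, B. Qi, K. Greenewald and M. Kocaoglu, "Minimum-entropy coupling approximation guarantees beyond the majorization barrier," arXiv:2302.11838, 2023.

[7] W. T. Rhee, "Optimal bin packing with items of random sizes," *Math. Oper. Res.*, vol. 13, 1988.

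[8] N. Karmarkar, "Probabilistic analysis of some bin-packing problems," in *Proc. IEEE FOCS*, 1982.

[9] R. Loulou, "Probabilistic behaviour of optimal bin-packing solutions," *Oper. Res. Lett.*, vol. 3, 1984.

[10] G. S. Lueker, "Bin packing with items uniformly distributed over intervals $[a,b]$," in *Proc. IEEE FOCS*, 1983.

[11] R. Kenyon, "Tiling a rectangle with the fewest squares," arXiv:math/9411215, 1994.

[12] M. Kocaoglu, A. G. Dimakis, S. Vishwanath and B. Hassibi, "Entropic causality and greedy minimum entropy coupling," arXiv:1701.08254, 2017.
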